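# Poisson Limit Experiments and Asymptotic Efficiency at Almost Every Parameter in Lipschitz Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficiency results for models with parameter-dependent support rest on a formula for the boundary and on smoothness of the density near it. We show that, outside a Lebesgue null set of parameters, neither is needed. We consider i.i.d. observations on an arbitrary sample space, with a compact, finite-dimensional parameter space. Their law is assumed Lipschitz in total variation in one block of parameters, and Lipschitz in Hellinger distance in the other. At almost every parameter, localizing the two blocks at rates $n$ and $\sqrt n$ yields a limit experiment. This limit is the product of a Gaussian shift and a shifted Poisson process of marked hyperplanes, whose intensity is determined by the jumps of the likelihood.

Suppose also that the model is identified and that one estimator attains the two rates on some set of parameters. Then, at almost every point of that set, Bayes estimators are locally asymptotically minmax and posterior quantiles give asymptotically exact confidence intervals. This holds for continuous positive priors, and for strictly convex losses that vanish at zero and grow polynomially.

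## 1 Introduction

This paper studies limit experiments and efficient estimation in parametric models whose likelihood may be discontinuous in the parameter. Auction, search and frontier models are leading cases, because the support of the data moves with the parameter. Threshold models are another. In all of them, some parameters can typically be estimated at rate $n$ and the others at rate $\sqrt n$.

Hirano and Porter (2003) showed that maximum likelihood is generally inefficient in such a model, while Bayes estimators are efficient. Their outcome is a scalar with a smooth conditional density above a smooth boundary. Chernozhukov and Hong (2004) allow the density to jump between two positive values, describe the limiting likelihood ratio by a Poisson process, and justify intervals based on posterior quantiles. Other discontinuous models are treated by Rubin (1961), Ibragimov and Hasminskii (1981), Pflug (1983), Ghosal and Samanta (1995), and Yu (2012). In this literature the limit is obtained from assumptions about where the density jumps and how it behaves nearby.

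The theory of regular models does not depend on such details. Le Cam (1970) showed that a model that is Lipschitz in Hellinger distance is differentiable in quadratic mean at almost every parameter. The Gaussian limit therefore follows from a single bound on distances between distributions. We ask whether the nonregular theory has a comparable foundation.

We show that it does, with total variation in place of Hellinger distance. Let the law of one observation be Lipschitz in total variation in $\theta$, and Lipschitz in Hellinger distance in $\gamma$. At almost every $(\theta,\gamma)$ we obtain three results.

1. The local experiments at rates $n$ and $\sqrt n$ converge to the product of a Poisson hyperplane experiment and a Gaussian shift. The Poisson factor is described by a measure computed from the jumps of the likelihood, which takes the role of Fisher information.
2. A given estimator can attain the two rates only where the directions of the jumps span the space of $\theta$ and the Fisher information for $\gamma$ is nonsingular.
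3. Where these rank conditions hold and the model is identified, Bayes estimators are efficient and posterior intervals have correct asymptotic coverage, under standard conditions on the prior and the loss.

The outcome may have any dimension. The likelihood may be unbounded, have infinitely many jumps, or have a singular continuous component. Moreover, both distances contract under parameter-free transformations of the data. The Lipschitz conditions can thus be checked in a latent structural model, and they continue to hold when the observed likelihood is an intractable integral.

Our findings are related to two strands of general theory. Le Cam (1973) showed that limit experiments, when they exist, are translation invariant at almost every parameter. Strasser (1982) connected such invariance with the minmax property of Pitman estimators. These results leave open whether a limit exists and what form it takes, and those are the questions we settle for Lipschitz models.

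The second strand is the differentiation theory of Cheeger and Kleiner (2010), who describe the small-scale distances of a Lipschitz map into $L^1$ by measures on half-spaces. We borrow their device of bounding the total variation carried by points where a blow-up is not yet accurate. Pairwise distances do not determine an experiment, however. We must also recover the orientation and relative size of each jump, and show that all continuous variation disappears in the limit.

The generality has a cost. The earlier model-specific results hold at every point satisfying their assumptions, whereas ours allow a null set of exceptions. We also make no efficiency claim for parameters with rates other than $n$ and $\sqrt n$.

Section 2 gives intuition from uniform and location models. Section 3 derives the limit experiment, Section 4 treats Bayes estimators, and Section 5 concludes. Proofs are in the appendices.

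## 2 Uniform and Location Models

For laws with densities $p$ and $q$, write $\|P-Q\|=\int|p-q|$ and $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Then $H^2\le\|P-Q\|\le 2H$.

### 2.1 Lipschitz Continuity without Differentiability

Let $P_\theta$ be uniform on $[0,\theta]$. Since $\|P_\theta-P_{\theta'}\|=2|\theta-\theta'|/\max(\theta,\theta')$, the model is Lipschitz in total variation away from zero. Yet the quotient $(p_{\theta+t}-p_\theta)/t$ converges in $L^1$ at no $\theta$. It has a spike of mass about $1/\theta$ on $[\theta,\theta+t]$.

Thus Rademacher's theorem, which underlies the regular theory, fails for maps into $L^1$. The spike responsible for this failure is also the source of the rate $n$. We need a notion of derivative that retains it.

### 2.2 Limits of Experiments

Experiments $(P_{n,h})$ *converge* to $(Q_h)$ if the finite-dimensional distributions of their likelihood ratio processes converge under every base point. This is equivalent to convergence of the Hellinger transforms,
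$$\int\prod_{j=1}^m (dP_{n,h_j})^{\lambda_j}\longrightarrow\int\prod_{j=1}^m (dQ_{h_j})^{\lambda_j},$$
for all finite collections $h_1,\dots,h_m$ and all positive weights $\lambda_j$ summing to one (Strasser (1985)). Put
$$\Psi_\lambda(y)=\sum_j\lambda_jy_j-\prod_jy_j^{\lambda_j},\qquad y\in[0,\infty)^m .$$
For $n$ independent draws from densities $p_1,\dots,p_m$, the transform is $(1-\int\Psi_\lambda(p_1,\dots,p_m))^n$. For Poisson processes with intensities $q_1,\dots,q_m$, it is $\exp(-\int\Psi_\lambda(q_1,\dots,q_m))$.

Write $\operatorname{osc}y=\max_jy_j-\min_jy_j$. We call $\Psi:[0,\infty)^m\to\mathbb R$ a *test function* if it is continuous, positively homogeneous of degree one, and satisfies $\Psi(y)=o(\operatorname{osc}y)$ as $\operatorname{osc}y/\max_j y_j\to0$. Each $\Psi_\lambda$ is a test function, because it vanishes to second order on the diagonal.

### 2.3 Which Variation Matters

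The following informal argument suggests the result. Take a location family $f(z-\theta)$ in which $f$ has bounded variation, and shift $\theta$ by $1/n$. The total change in the density is $O(1/n)$.

Continuous variation of $f$ produces density ratios near one, and a test function discounts these. A jump produces ratios far from one, on a set of probability of order $1/n$. The number of observations in that set should be approximately Poisson. For each such observation, the likelihood jumps across a surface in the parameter space, and at scale $1/n$ this surface should look like a hyperplane.

In a general model, the scale at which the surface becomes flat depends on the observation and on the point of the surface. The observations that matter also change with $n$. The main work is to control these effects at a fixed parameter.

## 3 Limit Experiments for Lipschitz Models

### 3.1 The Model

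We observe $z_1,\dots,z_n$ i.i.d. from $P_\alpha$ on an arbitrary measurable space. Here $\alpha=(\theta,\gamma)\in A=\Theta\times\Gamma$, where $\Theta\subset\mathbb R^k$ and $\Gamma\subset\mathbb R^d$ are compact and convex with nonempty interior. We allow $d=0$ and put $N=k+d$.

**Assumption 1** *$\|P_{\theta,\gamma}-P_{\theta',\gamma}\|\le L|\theta-\theta'|$ for all $\theta,\theta',\gamma$.*

**Assumption 2** *$H(P_{\theta,\gamma},P_{\theta,\gamma'})\le L|\gamma-\gamma'|$ for all $\theta,\gamma,\gamma'$.*

Together these give
$$H(P_\alpha,P_{\alpha'})\le(L|\theta-\theta'|)^{1/2}+L|\gamma-\gamma'|.\tag{1}$$
In particular, the family is dominated by a probability measure $\nu$ and has jointly measurable densities $p(z,\alpha)$. We write $\psi(\alpha)=\sqrt{p(\cdot,\alpha)}\in L^2(\nu)$.

The smoothness and moment conditions of Hirano and Porter (2003) imply both assumptions near the true value. Here are two further cases, in each of which the law of the covariates is parameter-free.

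* Let $y=g(x,\theta)+\varepsilon$ be a vector. Suppose $g$ is $L(x)$-Lipschitz in $\theta$, and the density of $\varepsilon$ given $x$ has total variation $V(x)$. Then Assumption 1 holds if $E[L(x)V(x)]<\infty$.
* Let the conditional law of $y$ switch between two regimes according to whether $w\le x'\theta$. Suppose each regime is uniformly Hellinger Lipschitz in $\gamma$. Both assumptions hold if $w$ has a bounded density given $x$ and $E|x|<\infty$.

If the assumptions hold for $z$, they hold for the output of any parameter-free Markov kernel applied to $z$. This covers censoring, measurement error, and the omission of latent variables.

### 3.2 The Jump Measure

Let $f\ge0$ be integrable on $\Omega=\operatorname{int}\Theta$. Call $x\in\Omega$ a *jump point* of $f$ if there are $a>0$, a unit vector $e$, and $\rho\in[0,1)$ such that, as $t\downarrow0$,
$$f(x+tw)\longrightarrow a\big[\mathbf 1\{e'w\le0\}+\rho\,\mathbf 1\{e'w>0\}\big]\quad\text{in }L^1_{\rm loc}(dw).\tag{2}$$
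So $f$ falls from $a$ to $\rho a$ in direction $e$. The triple $(a,e,\rho)$ is unique.

Let $J(z,\gamma)$ be the set of jump points of $p(z,\cdot,\gamma)$, and let $\mathcal H^{k-1}$ denote Hausdorff measure. The *jump measure* $\Lambda_\alpha(de,d\rho)$ is defined, for almost every $\alpha$, by requiring
$$\int_\Gamma\int\int_{J(z,\gamma)}\phi(\theta,\gamma,e,\rho)\,a\;\mathcal H^{k-1}(d\theta)\,\nu(dz)\,d\gamma=\int_A\int\phi(\alpha,e,\rho)\,\Lambda_\alpha(de,d\rho)\,d\alpha\tag{3}$$
for all measurable $\phi\ge0$. Appendix A shows that $\Lambda_\alpha$ exists and that $\int(1-\rho)\,d\Lambda_\alpha\le kL$. Its total mass may be infinite.

The next result supplies the derivative that was missing in Section 2.1.

**Theorem 1** *Under Assumptions 1 and 2, Lebesgue almost every interior point $\alpha=(\theta,\gamma)$ has the following two properties.*

*(a) Let $q_u(s,e,\rho)=\mathbf 1\{e'u\le s\}+\rho\,\mathbf 1\{e'u>s\}$. For every $m$, every test function $\Psi$, and all $u_1,\dots,u_m\in\mathbb R^k$,*
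$$\lim_{t\downarrow0}\frac1t\int\Psi\big((p(z,\theta+tu_j,\gamma))_{j}\big)\,\nu(dz)=\int\int_{\mathbb R}\Psi\big((q_{u_j}(s,e,\rho))_{j}\big)\,ds\,\Lambda_\alpha(de,d\rho).\tag{4}$$

*(b) There is $\dot\psi\in L^2(\nu)^d$ such that, for all $u\in\mathbb R^k$ and $v\in\mathbb R^d$,*
$$\|\psi(\theta+t^2u,\gamma+tv)-\psi(\theta+t^2u,\gamma)-t\,v'\dot\psi\|_2=o(t).$$

Let $A_0$ be the set of interior points with these properties, and put $I_\alpha=4\int\dot\psi\dot\psi'\,d\nu$.

### 3.3 The Limit Experiment

For $h=(u,v)$, write $\varphi_nh=(u/n,\,v/\sqrt n)$. Let $Q_h$ be the joint law of two independent objects:

* a Poisson process of points $(s_i,e_i,\rho_i)$ with intensity $q_u(s,e,\rho)\,ds\,\Lambda_\alpha(de,d\rho)$;
* a vector $S\sim N(I_\alpha v,I_\alpha)$.

Each point represents the hyperplane $\{u:e_i'u=s_i\}$, across which the likelihood is multiplied by $\rho_i$. Under $Q_0$ the likelihood ratio process is
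$$Z(h)=\exp\Big(v'S-\tfrac12v'I_\alpha v+u'\!\int(1-\rho)\,e\,d\Lambda_\alpha\Big)\prod_i\frac{q_u(s_i,e_i,\rho_i)}{q_0(s_i,e_i,\rho_i)}.$$
The product converges because $\int\!\int|q_u-q_0|\,ds\,d\Lambda_\alpha<\infty$. The experiment is translation invariant: the map $s_i\mapsto s_i+e_i'u_0$, $S\mapsto S+I_\alpha v_0$ carries $Q_h$ to $Q_{h+h_0}$.

**Theorem 2** *Under Assumptions 1 and 2, for every $\alpha\in A_0$ the experiments $(P^n_{\alpha+\varphi_nh})$ converge to $(Q_h:h\in\mathbb R^N)$. Moreover, uniformly for $h$ in compact sets,*
$$t^{-2}H^2(P_\alpha,P_{\theta+t^2u,\gamma+tv})\longrightarrow\Delta_\alpha(h):=\int(1-\sqrt\rho)^2|e'u|\,d\Lambda_\alpha+\tfrac14v'I_\alpha v.\tag{5}$$

Consider the conditional density $f(y|x,\alpha)\mathbf 1\{y\ge g(x,\theta)\}$, with $f$ continuous and $g$ continuously differentiable. Here $\rho=0$. By the coarea formula, $\Lambda_\alpha$ is the image of $f(g(x,\theta)|x,\alpha)|\nabla_\theta g|\,P_x(dx)$ under $x\mapsto\nabla_\theta g/|\nabla_\theta g|$. This recovers the likelihood ratio process of Hirano and Porter (2003).

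For a location family $f(z-\theta)$ on $\mathbb R^k$, the jump measure is the image of $a\,\mathcal H^{k-1}$, on the jump set of $f$, under $(-e,\rho)$. The left side of (4) does not depend on $\theta$. Hence Theorem 2 holds at *every* interior $\theta$, for every density $f$ of bounded variation.

When $d=0$, a pointwise condition suffices for convergence.

**Corollary 1** *Let $(P_\theta)$ be any family of probability measures indexed by an open subset of $\mathbb R^k$. At almost every $\theta$ for which $\|P_{\theta'}-P_\theta\|=O(|\theta'-\theta|)$ as $\theta'\to\theta$, the experiments $(P^n_{\theta+u/n})$ converge to a Poisson experiment of the form above.*

**Remarks:** The class of limits cannot be made smaller. For any $\Lambda$ with $\int(1-\rho)\,d\Lambda<\infty$ and any positive semidefinite $I$, the family $(Q_h)$ satisfies Assumptions 1 and 2 and is its own limit. Nor can the null set be removed, since a Lipschitz reparametrization can introduce kinks.

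Assumption 1 cannot be replaced by $H^2(P_\theta,P_{\theta'})\asymp|\theta-\theta'|$. To see this, let one observation be a sequence of independent bivariate normals with identity covariance and means $10^{-j}(\cos100^j\theta,\ \sin100^j\theta)$, $j\ge0$. Then
$$H^2(P_\theta,P_{\theta+2\delta})=2(1-e^{-W(\delta)/2}),\qquad W(\delta)=\sum_{j\ge0}100^{-j}\sin^2(100^j\delta),$$
and $W(\delta)\asymp\delta$ for $0<\delta\le1$. But $nW(1/n)>0.7$ for $n=100^J$, while $nW(1/n)<0.21$ for $n=100^J/10$. So the experiments $(P^n_{\theta+u/n})$ converge at no $\theta$.

### 3.4 The Choice of Coordinates

A structural model need not come with its parameters divided into $\theta$ and $\gamma$. The regular directions may rotate as the parameter moves, and a smooth field of subspaces is not in general tangent to any coordinate system. The next result shows that this obstruction does not arise when every other direction crosses jumps.

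**Theorem 3** *Suppose the model is Lipschitz in total variation in all $N$ coordinates, and compute $\Lambda_\alpha$ by treating all of them as $\theta$. Let $X_1,\dots,X_d$, $d<N$, be smooth, pointwise linearly independent vector fields. Suppose the model is Lipschitz in Hellinger distance along their flow lines, with a common constant. Suppose also that, for almost every $\alpha$, each $w$ with $e'w=0$ $\Lambda_\alpha$-almost everywhere lies in the span of the $X_i(\alpha)$. Then near every interior point there are smooth coordinates $(\theta,\gamma)\in\mathbb R^{N-d}\times\mathbb R^d$ in which Assumptions 1 and 2 hold.*

## 4 Asymptotic Properties of Bayes Estimators

Call $\alpha\in A_0$ *nondegenerate* if $\Delta_\alpha(h)>0$ for all $h\ne0$. Equivalently, $I_\alpha$ is nonsingular and the directions $e$ charged by $\Lambda_\alpha$ span $\mathbb R^k$. This condition is needed for the two rates to be attainable.

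**Theorem 4** *Suppose Assumptions 1 and 2 hold. Let $T_n$ be estimators such that $\varphi_n^{-1}(T_n-\alpha)$ is tight under $P_\alpha^n$ for every $\alpha$ in a set $E$. Then almost every point of $E$ is nondegenerate.*

Thus nondegeneracy can be verified by exhibiting one estimator with the right rates, however inefficient. Conversely, a likelihood that is continuous in $\theta$ does not allow these rates on a set of positive measure, even if its Fisher information for $\theta$ is infinite.

We make three further assumptions.

**Assumption 3** *$P_{\alpha'}\ne P_\alpha$ whenever $\alpha'\neq\alpha$.*

**Assumption 4** *The prior has a bounded density $\pi$ on $A$, which is continuous and positive at the point $\alpha$ under consideration.*

**Assumption 5** *The loss $l:\mathbb R^N\to[0,\infty)$ is continuous, and $c|h|^{\beta_0}-C\le l(h)\le C(1+|h|^{\beta_1})$ for some $c,C>0$ and $0<\beta_0\le\beta_1$.*

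A *Bayes estimator* $\tilde\alpha_n$ is a measurable minimizer, over $T\in\mathbb R^N$, of
$$\int_A l(\varphi_n^{-1}(T-\alpha'))\prod_{i=1}^np(z_i,\alpha')\,\pi(\alpha')\,d\alpha'.$$
For any estimator, write $r_n(T_n,\alpha')=E_{\alpha'}l(\varphi_n^{-1}(T_n-\alpha'))$. Let $\Pi=Z/\int Z$ be the flat-prior posterior density in the limit experiment under $Q_0$, and define
$$\mathcal R(\alpha)=E\min_t\int l(t-h)\Pi(h)\,dh .$$
Finally, let $B_c=[-c,c]^N$.

**Theorem 5** *Suppose Assumptions 1–5 hold and $\alpha\in A_0$ is nondegenerate. Suppose $t\mapsto\int l(t-h)\Pi(h)\,dh$ almost surely has a unique minimizer $\tau$, as it does when $l$ is strictly convex. Let $\alpha_n=\alpha+\varphi_nh_n$, where $h_n$ is any bounded sequence.*

*(a) Under $P^n_{\alpha_n}$, $\varphi_n^{-1}(\tilde\alpha_n-\alpha_n)\rightsquigarrow\tau$. Also $r_n(\tilde\alpha_n,\alpha_n)\to\mathcal R(\alpha)<\infty$.*

*(b) Every sequence of estimators satisfies*
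$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{h\in B_c}r_n(T_n,\alpha+\varphi_nh)\ge\mathcal R(\alpha).$$
*Hence $\tilde\alpha_n$ is locally asymptotically minmax.*

*(c) For every sequence of estimators, $\limsup_nr_n(T_n,\alpha)\ge\mathcal R(\alpha)$ at almost every $\alpha$ satisfying the hypotheses.*

*(d) Under $P^n_{\alpha_n}$, the posterior distribution function of any one coordinate, evaluated at the true value, converges in law to the uniform distribution on $[0,1]$. Intervals between posterior quantiles therefore have asymptotically exact coverage.*

Theorems 4 and 5 combine as follows. In an identified model satisfying the two Lipschitz conditions, if one estimator attains the rates $n$ and $\sqrt n$ on a set, then Bayes estimators are efficient almost everywhere on that set, for the priors and losses of Theorem 5.

**Example: First-Price Auctions with Incomplete Records.**

There are $m+1$ risk-neutral bidders. Their private values are independent given $x$, with quantile function $V(q,x,\theta)$, and the law of $x$ is parameter-free. Suppose that, uniformly in $x$:

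* $V(0,x,\theta)$ is Lipschitz in $\theta$;
* $\partial_qV$ is Lipschitz in $(q,\theta)$ and lies between two positive constants.

The quantile function of the equilibrium bid is $\int_0^1V(qs,x,\theta)\,ms^{m-1}ds$, which inherits these properties. The bid density is therefore a bounded Lipschitz function on an interval whose endpoints are Lipschitz in $\theta$. So Assumption 1 holds for $x$ together with all the bids.

It then holds for any record produced from these by a parameter-free mechanism. The record may omit losing bids or components of $x$, and it may contain errors. Theorem 2 applies in every such case, with no calculation of the observed likelihood. If the record identifies $\theta$ and admits an estimator with rate $n$, such as one based on extreme order statistics (Donald and Paarsch (2002)), then Bayes estimators are efficient almost everywhere.

**Remark:** Maximum likelihood need not even be meaningful under our assumptions. Take a location family in $\mathbb R^2$ whose density is proportional to $\sum_j2^{-j}|z-\zeta_j|^{-1/2}$ on the unit disk, with $(\zeta_j)$ dense in the disk. The likelihood is unbounded on every open set on which it is positive. But the density has bounded variation and jumps along the circle, so Theorem 5 applies at every interior $\theta$.

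## 5 Conclusion

The Poisson limits found in auction, frontier and threshold models follow, at almost every parameter, from Lipschitz continuity in total variation. They stand to that condition as the Gaussian limit stands to Lipschitz continuity in Hellinger distance. In identified models of this kind, the efficiency of Bayes estimators requires only that the rates be attainable, apart from conditions on the prior and the loss.

We have considered independent observations, point estimation, and interval coverage. Dependent data and optimal testing are natural next questions. Shimizu and Otsu (2023) study the latter for a class of models with parameter-dependent support.

## A Differentiation of Lipschitz Models

This appendix constructs the jump measure and proves Theorem 1.

Let $f\ge0$ have bounded variation on $\Omega$, with variation measure $|Df|$ and jump set $J_f$. We use the following facts from Ambrosio, Fusco, and Pallara (2000); see their Theorems 2.83, 3.44, 3.77, 3.78 and 3.96, and Proposition 3.92. Balls $B(x,r)$ are open.

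**(F1)** On $J_f$ we have $|Df|=a(1-\rho)\mathcal H^{k-1}$. For $|Df|$-almost every $x\in J_f$, the image of $t^{1-k}\mathbf 1_{J_f}|Df|$ under $x'\mapsto(x'-x)/t$ converges vaguely to $a(1-\rho)\mathcal H^{k-1}$ restricted to $e^\perp$, where $(a,e,\rho)$ is the triple at $x$.

**(F2)** $|Df|$-almost every $x\notin J_f$ is a Lebesgue point of $f$, with Lebesgue value $\tilde f(x)\neq0$.

**(F3)** If $G$ is continuously differentiable and $|G'|\le1$, then $|D(G\circ f)|\le|Df|$. Off $J_f$, $|D(G\circ f)|=|G'(\tilde f)|\,|Df|$.

**(F4)** If $g$ has bounded variation and vanishes on at least half of a ball $B$ of radius $r$, then $\int_B|g|\le Cr|Dg|(B)$. Also, $\int_{B(x,r)}|f(y+w)-f(y)|\,dy\le|w|\,|Df|(B(x,r+|w|))$ whenever the larger ball lies in $\Omega$.

**Lemma 1** *Fix $\gamma$ and put $f_z=p(z,\cdot,\gamma)$. For $\nu$-almost every $z$, $f_z$ has bounded variation on $\Omega$. For every Borel $U\subset\Omega$,*
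$$\int|Df_z|(U)\,\nu(dz)\le kL\operatorname{vol}(U).\tag{6}$$

PROOF: By Fubini's theorem, $f_z$ is integrable for almost every $z$. Let $U$ be open, and let $\iota$ be the $i$th coordinate vector. Summation by parts against smooth functions of compact support gives
$$|D_if_z|(U)\le\liminf_{j\to\infty}\ j\int_{U\cap(\Omega-\iota/j)}|f_z(\theta+\iota/j)-f_z(\theta)|\,d\theta .$$
By Fatou's lemma and Assumption 1, the $\nu$-integral of the right side is at most $L\operatorname{vol}(U)$. Sum over $i$, and extend to Borel sets by outer regularity of Lebesgue measure. □

We can now construct $\Lambda_\alpha$. The relation (2) is Borel in $(f,x,a,e,\rho)$, with $f\in L^1(\Omega)$, and it determines $(a,e,\rho)$. By the Lusin–Souslin theorem, the jump set and the triple are Borel in $(f,x)$. The map $f\mapsto|Df|$ is a Borel kernel. So the left side of (3) is well defined.

By (F1) and (6), multiplying the measure on the left of (3) by $1-\rho$ gives a finite measure whose marginal on $A$ has Lebesgue density at most $kL$. Disintegration gives a Borel kernel $M_\alpha$ of total mass at most $kL$. Set $\Lambda_\alpha=M_\alpha/(1-\rho)$. For almost every $\gamma$, (3) then also holds without the integration over $\gamma$.

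**PROOF of Theorem 1(a):**

*Step 1: reduction to an averaged statement.* Give the test functions the norm $\|\Psi\|=\sup|\Psi|/\operatorname{osc}$. For fixed $(u_j)$, the quotient on the left of (4) and the right side of (4) are bounded by $C\|\Psi\|$, uniformly in $t$.

The map $\Psi\mapsto\Psi/\operatorname{osc}$ identifies the test functions with the continuous functions on $\{\max_j y_j=1\}$ that vanish at $(1,\dots,1)$. Hence there is a countable dense family of test functions that are Lipschitz and vanish on a cone $\{\operatorname{osc}y\le\eta\max_jy_j\}$ for some $\eta>0$. For such $\Psi$, both sides of (4) are Lipschitz in $(u_j)$, uniformly in $t$.

It therefore suffices to treat one such $\Psi$ and one rational $(u_j)$. The set on which (4) holds is Borel. By Fubini's theorem we may fix $\gamma$, omit it from the notation, and prove (4) for almost every $\theta$.

Let $\chi$ be a continuous probability density with compact support in $B(0,\epsilon_0)$, where $\epsilon_0\le1$. Replace each $u_j$ by $u_j+w$ and average over $w$ with density $\chi$. This changes the quotient in (4) by at most $C\epsilon_0$, with $C$ independent of $\chi$. The averaged quotient is $t^{-k}\int S_t(f_z,\theta)\,\nu(dz)$, where
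$$S_t(f,\theta)=\frac1t\int\chi\Big(\frac{x-\theta}t\Big)\Psi\big((f(x+tu_j))_j\big)\,dx .$$
We may let $\epsilon_0\to0$ along a sequence. So it suffices to show, for fixed $\chi$, that the averaged quotient converges almost everywhere to the right side of (4). From now on, constants may depend on $\chi$, $\Psi$ and $(u_j)$.

*Step 2: the contribution of flat jumps.* Put $R=1+\max_j|u_j|$, and define
$$K(w,e,\rho)=\frac1{1-\rho}\int\chi(w-se)\,\Psi\big((q_{u_j}(s,e,\rho))_j\big)\,ds,$$
$$S^0_t(f,\theta)=\int_{J_f}K\Big(\frac{x-\theta}t,e(x),\rho(x)\Big)\,|Df|(dx).$$
The kernel $K$ is continuous. It vanishes for $|w|\ge R$ and for $\rho$ near one. By (3),
$$t^{-k}\int S_t^0(f_z,\theta)\,\nu(dz)=\int\int K(w,e,\rho)\,M_{\theta+tw}(de,d\rho)\,dw .$$

Approximate $K$ uniformly by finite sums of products $K_1(w)K_2(e,\rho)$, and apply Lebesgue's differentiation theorem to each function $\theta\mapsto\int K_2\,dM_\theta$. For almost every $\theta$, the last display converges to $\int\int K\,dw\,dM_\theta$. Since $\int\chi=1$, this is the right side of (4).

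With $\mathcal E_t=|S_t-S_t^0|$, it remains to prove that
$$t^{-k}\int\mathcal E_t(f_z,\theta)\,\nu(dz)\longrightarrow0\quad\text{for almost every }\theta.\tag{7}$$

*Step 3: two bounds for a single function.* Let $f\ge0$ have bounded variation. Since $|\Psi|\le C\operatorname{osc}$ and $K$ is bounded, (F4) gives
$$\mathcal E_t(f,\theta)\le C\,|Df|(B(\theta,Rt)).\tag{8}$$
We claim also that, for $|Df|$-almost every $x$,
$$\sup_{\theta\in B(x,Rt)}\mathcal E_t(f,\theta)=o\big(|Df|(B(x,2Rt))\big)\quad\text{as }t\downarrow0.\tag{9}$$

First let $x\in J_f$. We may assume that (F1) holds at $x$, and that $x$ is a Lebesgue point of $(e,\rho)$ for the measure $\mathbf 1_{J_f}|Df|$. Write $\theta=x+tw$ with $|w|<R$. Then
$$t^{1-k}S_t(f,\theta)=\int\chi(y-w)\,\Psi\big((f(x+t(y+u_j)))_j\big)\,dy .$$
Decompose $y=y'-se$ with $y'\in e^\perp$. By (2), the $j$th argument of $\Psi$ converges in $L^1_{\rm loc}$ to $a\,q_{u_j}(s,e,\rho)$. Since $\Psi$ is Lipschitz and homogeneous,
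$$t^{1-k}S_t(f,\theta)\longrightarrow a(1-\rho)\int_{e^\perp}K(y'-w,e,\rho)\,\mathcal H^{k-1}(dy'),$$
uniformly in $w$. By (F1), the Lebesgue point property, and uniform continuity of $K$, the quantity $t^{1-k}S_t^0(f,\theta)$ has the same limit, also uniformly in $w$. Finally, (F1) shows that $t^{1-k}|Df|(B(x,2Rt))$ stays away from zero. This proves (9) on $J_f$.

Now let $x\notin J_f$, and write $B=B(x,2Rt)$. By (F2) we may assume that $x$ is a Lebesgue point of $f$, with value $c>0$. By the Lebesgue–Besicovitch theorem for $|Df|$, we may also assume that, for every $\eta>0$,
$$|Df|(B\cap U_\eta)=o(|Df|(B)),\qquad U_\eta=J_f\cup\{|\tilde f-c|>\eta\}.$$
In particular, $|S_t^0(f,\theta)|\le C|Df|(B\cap J_f)=o(|Df|(B))$.

Choose $\eta<c/2$ so small that $\Psi$ vanishes on $[c-2\eta,c+2\eta]^m$. Choose $G$ as in (F3), vanishing on $[c-\eta,c+\eta]$ and satisfying $G(y)\ge(|y-c|-2\eta)_+$. Because $\Psi$ is Lipschitz, $|\Psi(y)|\le C\sum_jG(y_j)$. For small $t$, $G\circ f$ vanishes on at least half of $B$. Hence (F4) and (F3) give
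$$|S_t(f,\theta)|\le\frac Ct\int_BG\circ f\le C|D(G\circ f)|(B)\le C|Df|(B\cap U_\eta)=o(|Df|(B)).$$
This completes the proof of (9). The last argument covers both the absolutely continuous and the singular continuous parts of $Df$.

*Step 4: averaging over observations.* This step adapts the device of Cheeger and Kleiner (2010). Fix $\epsilon>0$. Let $\mathcal B_{z,\delta}$ be the set of $x$ for which there are $t<\delta$ and $\theta\in B(x,Rt)$ with $B(x,2Rt)\subset\Omega$ and
$$\mathcal E_t(f_z,\theta)>\epsilon\,|Df_z|(B(x,2Rt)).$$
Rational $t$ and $\theta$ suffice in this definition, so the set is jointly measurable in $(z,x)$.

By (6), the measure $U\mapsto\int|Df_z|(U\cap\mathcal B_{z,\delta})\,\nu(dz)$ has a Lebesgue density $b_\delta\le kL$. These densities decrease as $\delta$ decreases to zero along a sequence. Their integrals tend to zero, by (9) and dominated convergence. Thus $b_\delta\downarrow0$ almost everywhere.

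Let $t<\delta$ with $B(\theta,3Rt)\subset\Omega$. If $B(\theta,Rt)\subset\mathcal B_{z,\delta}$, use (8). Otherwise, use the definition of $\mathcal B_{z,\delta}$ at a point of $B(\theta,Rt)$ outside that set. In either case,
$$\mathcal E_t(f_z,\theta)\le C\,|Df_z|(B(\theta,Rt)\cap\mathcal B_{z,\delta})+\epsilon\,|Df_z|(B(\theta,3Rt)).$$
Integrate over $z$ and use (6). At each Lebesgue point $\theta$ of $b_\delta$,
$$\limsup_{t\downarrow0}\ t^{-k}\int\mathcal E_t(f_z,\theta)\,\nu(dz)\le Cb_\delta(\theta)+C\epsilon .$$
Letting $\delta\to0$ and then $\epsilon\to0$ along sequences proves (7). □

**PROOF of Theorem 1(b):** For each $\theta$, the map $\psi(\theta,\cdot)$ is Lipschitz into a Hilbert space. It is therefore differentiable almost everywhere, by the Hilbert space form of Rademacher's theorem. Since $\psi$ is continuous, the set of differentiability and the partial derivative $\dot\psi$ are Borel.

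By the theorems of Egorov and Lusin, almost all of $\operatorname{int}A$ is covered by countably many compact sets $E$ on which this differentiability is uniform and $\dot\psi$ is continuous. For almost every $(\theta,\gamma)\in E$, $\theta$ is a density point of the section of $E$ at $\gamma$.

Fix such a point. Given $u$, there are $u_t\to u$ with $(\theta+t^2u_t,\gamma)\in E$ for small $t$. The expansion in (b) holds with $u_t$ in place of $u$. By (1), replacing $u_t$ by $u$ changes each value of $\psi$ by at most $t(L|u_t-u|)^{1/2}=o(t)$. □

## B Proofs of Theorems

**PROOF of Theorem 2:** Fix $h_j=(u_j,v_j)$ and weights $\lambda_j$. Put
$$\Phi(y)=\Psi_\lambda(y_1^2,\dots,y_m^2),\qquad V(y)=\sum_j\lambda_j\Big(y_j-\sum_i\lambda_iy_i\Big)^2 .$$
A Taylor expansion near the diagonal gives $\Phi(y)=2V(y)\,[1+O(\operatorname{osc}y/\max_j y_j)]$. By homogeneity, $0\le\Phi(y)\le C(\operatorname{osc}y)^2$ everywhere.

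We also need the following bound. For each $\epsilon>0$,
$$|\Phi(y)-\Phi(x)|\le\epsilon(\operatorname{osc}x)^2+C_\epsilon|y-x|^2,\qquad x,y\in[0,\infty)^m.\tag{10}$$
To see this, note that $\Phi$ is uniformly continuous on $\{\operatorname{osc}\le3\}$, since its gradient is bounded there outside a compact set. By homogeneity, the first term in (10) suffices when $|y-x|<\delta\operatorname{osc}x$ and $\delta$ is small. Otherwise both $\Phi(x)$ and $\Phi(y)$ are at most $C_\delta|y-x|^2$.

Now let $\psi=\psi(\alpha)$, $x_j=\psi(\theta+t^2u_j,\gamma)$ and $y_j=\psi(\theta+t^2u_j,\gamma+tv_j)$. By Theorem 1(b),
$$(y_j-x_j)/t\longrightarrow w_j:=v_j'\dot\psi\quad\text{in }L^2(\nu).$$
Square roots of densities are nonnegative, so applying (b) with $u=0$ and $\pm v$ shows that $\dot\psi=0$ on $\{\psi=0\}$.

For small $\eta>0$, let $U_t$ be the set on which $\psi>0$ and all $x_j,y_j$ are within $\eta\psi$ of $\psi$. Since $x_j,y_j\to\psi$ in $L^2$, we have $\nu(U_t^c\cap\{\psi>0\})\to0$. It follows that $t^{-2}\int_{U_t^c}|y-x|^2\to0$. Also $t^{-2}\int(\operatorname{osc}x)^2$ is bounded, by (1). So (10) gives
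$$t^{-2}\int_{U_t^c}|\Phi(y)-\Phi(x)|\,d\nu\longrightarrow0 .$$

On $U_t$ we have $(x_j-\psi)^2\le\eta|x_j^2-\psi^2|$. By Assumption 1, $t^{-2}\int_{U_t}(x_j-\psi)^2\le\eta L|u_j|$. The expansion of $\Phi$ then yields
$$t^{-2}\int_{U_t}\Phi(x)\,d\nu=O(\eta),\qquad t^{-2}\int_{U_t}\Phi(y)\,d\nu=2\int V(w)\,d\nu+O(\sqrt\eta)+o(1).$$
Let $\eta\to0$ and apply Theorem 1(a) to $\int\Phi(x)\,d\nu$. We obtain
$$t^{-2}\int\Phi(y)\,d\nu\longrightarrow\int\int\Psi_\lambda\big((q_{u_j})_j\big)\,ds\,d\Lambda_\alpha+\frac12\sum_j\lambda_j(v_j-\bar v)'I_\alpha(v_j-\bar v),$$
where $\bar v=\sum_j\lambda_jv_j$.

The right side is minus the logarithm of the Hellinger transform of $(Q_{h_j})$. Taking $t=n^{-1/2}$ proves convergence of the experiments. Taking $m=2$ with equal weights gives (5) pointwise, and the equicontinuity supplied by (1) makes it locally uniform. □

**PROOF of Corollary 1:** Work in a closed ball inside the parameter set. Let $E_j$ be the closed set of $\theta$ in this ball such that $\|P_{\theta'}-P_\theta\|\le j|\theta'-\theta|$ for all $\theta'$. Since the distance is bounded by two, these sets cover the points in question.

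Whitney's extension formula (Stein (1970), Chapter VI) extends $(P_\theta:\theta\in E_j)$ to a Lipschitz family $(\tilde P_\theta)$ on $\mathbb R^k$. The formula uses convex combinations, so each $\tilde P_\theta$ is a probability measure. At a density point $\theta$ of $E_j$, the point $\theta+u/n$ is within $o(1/n)$ of $E_j$. Hence $\|P_{\theta+u/n}-\tilde P_{\theta+u/n}\|=o(1/n)$, and the distance between the $n$-fold products tends to zero. Apply Theorems 1 and 2 to $\tilde P$. □

**PROOF of Theorem 3:** We use the commutator argument behind the failure of the Heisenberg group to embed in Hilbert space (Pansu (1989), Semmes (1996)).

Let $F^i_s$ be the flow of $X_i$. Along each flow line, $\psi$ is Lipschitz into a Hilbert space, so it is the integral of a bounded derivative $X_i\psi$. Therefore
$$(\psi\circ F_s^i-\psi)/s\longrightarrow X_i\psi\quad\text{in }L^1_{\rm loc}(\operatorname{int}A;L^2(\nu)).$$
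This convergence is preserved under composition with diffeomorphisms tending to the identity in $C^1$.

Let $C_s=F^j_{-s}\circ F^i_{-s}\circ F^j_s\circ F^i_s$. The contributions of the four legs cancel, so $(\psi\circ C_s-\psi)/s\to0$ in the same space. Also $C_s(\alpha)=\alpha+s^2w+O(s^3)$, where $w=[X_i,X_j](\alpha)$. By the total variation bound, the remainder changes $\psi$ by $O(s^{3/2})$. Thus $H(P_\alpha,P_{\alpha+s^2w})/s\to0$ locally in measure.

By (5), for almost every $\alpha$ we have $e'w=0$ $\Lambda_\alpha$-almost everywhere. So every bracket lies in the span of the $X_i$ almost everywhere, and then everywhere by continuity. The Frobenius theorem gives local coordinates $(\theta,\gamma)$ in which this span consists of the $\gamma$ directions.

Assumption 1 is preserved by the change of coordinates. By the inverse function theorem, two nearby points with the same $\theta$ are joined by $d$ flow segments of total duration $O(|\gamma-\gamma'|)$. This gives Assumption 2. □

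The remaining proofs use a density theorem. Lebesgue measure is doubling for the metric $|\theta-\theta'|^{1/2}+|\gamma-\gamma'|$. Hence, for any Borel set $E$, almost every $\alpha\in E$ satisfies
$$\operatorname{vol}\{h\in B_c:\alpha+\varphi_nh\notin E\}\longrightarrow0\quad\text{for every }c\tag{11}$$
(Heinonen (2001), Chapter 1).

**PROOF of Theorem 4:** For an integer $M$, let $E_M$ be the Borel set of $\alpha$ such that $P^n_\alpha(|\varphi_n^{-1}(T_n-\alpha)|\le M)\ge0.9$ for all $n\ge M$. These sets cover $E$.

Suppose $\alpha\in E_M\cap A_0$ satisfies (11) for $E_M$ and is degenerate. By scaling, there is $h$ with $|h|>2M$ and $\Delta_\alpha(h)=0$. By (11), there are $h_n\to h$ with $\alpha_n=\alpha+\varphi_nh_n\in E_M$. By (5), $\|P^n_{\alpha_n}-P^n_\alpha\|\to0$. But for large $n$, these two laws give probability at least $0.9$ to disjoint events. This is a contradiction. □

For Theorem 5 we need two lemmas, both under its hypotheses. The first follows the method of Ibragimov and Hasminskii (1981, Chapter I).

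**Lemma 2** *Let $\Pi_n$ be the posterior density of $\varphi_n^{-1}(\alpha'-\alpha_n)$. For every $b\ge0$, under $P^n_{\alpha_n}$, $\Pi_n$ converges in law to $\Pi$ in $L^1((1+|h|^b)\,dh)$, and $\limsup_nE\int|h|^b\Pi_n(h)\,dh<\infty$.*

PROOF: Write $\alpha'=(\theta+t^2u,\gamma+tv)$ with $|u|+|v|^2=1$. By (5) and nondegeneracy,
$$H^2(P_\alpha,P_{\alpha'})\ge c\,(|\theta-\theta'|+|\gamma-\gamma'|^2)$$
for $\alpha'$ near $\alpha$. By continuity, compactness and Assumption 3, this holds on all of $A$ with a smaller $c>0$.

Let $Z_n(h)$ be the likelihood ratio of $\alpha_n+\varphi_nh$ against $\alpha_n$, set to zero when that point is outside $A$. For points inside $A$, (1) and the last display give
$$E|Z_n(h)-Z_n(h')|\le C|h-h'|^{1/2},\qquad EZ_n(h)^{1/2}\le Ce^{-c|h|}.\tag{12}$$
The second bound uses $EZ_n^{1/2}\le e^{-nH^2/2}$, the triangle inequality, and boundedness of $h_n$.

Along any subsequence on which $h_n$ converges, Theorem 2, (1) and translation invariance show that the finite-dimensional laws of $Z_n$ converge to those of $Z$. So they converge along the whole sequence. By Fatou's lemma, $Z$ also satisfies (12).

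We next bound the tails. Since $Z_n(0)=1$, for $\delta\le1$ and large $n$ we have
$$P\Big(\int_{[0,\delta]^N}Z_n<\delta^N/2\Big)\le C\delta^{1/2}.\tag{13}$$
Let $U$ be a unit lattice cube at distance $r$ from the origin. Divide it into cubes of side $\eta$. In each small cube that meets the local parameter space, compare $Z_n$ with its value at one point of that space. Markov's inequality and (12) give
$$P\Big(\int_UZ_n>2\epsilon\Big)\le C\eta^{-N}\epsilon^{-1/2}e^{-cr}+C\eta^{1/2}/\epsilon .$$
Take $\epsilon=\delta^{N+1}$, $\eta\asymp\delta^{2N+3}$ and $\delta=e^{-c'r}$, with $c'$ small. The right side is then at most $C\delta^{1/2}$. With (13) and Assumption 4, this shows that
$$E\int_U\Pi_n\le Ce^{-c'r/2}.\tag{14}$$
The same estimates for $Z$, with the Borel–Cantelli lemma, show that $\int Z<\infty$ almost surely. They also show that $\int_{B_r}Z>0$ almost surely for every $r>0$, and that (14) holds for $\Pi$. The moment bound follows from (14).

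On a fixed cube $B_r$, the first bound in (12) approximates $Z_n$ and $Z$ in mean $L^1$ norm by step functions on a finite grid, uniformly in $n$. Hence $Z_n(\cdot)\,\pi(\alpha_n+\varphi_n\cdot)$ converges in law in $L^1(B_r)$ to $\pi(\alpha)Z$. So the posteriors conditioned on $B_r$ converge in law. By (14), conditioning has a uniformly negligible effect in the weighted norm as $r\to\infty$. □

**Lemma 3** *For every measurable $F\ge0$ on $L^1(\mathbb R^N)$,*
$$EF(\Pi)=E\int F(\Pi(\cdot+h))\,\Pi(h)\,dh .$$

PROOF: Let $\bar\Pi_n$ be the posterior density of $\varphi_n^{-1}(\alpha'-\alpha)$ under the uniform prior on $A$. Write $E_g$ for expectation under $P^n_{\alpha+\varphi_ng}$. By Bayes' formula, the measure
$$dg\;P^n_{\alpha+\varphi_ng}(dz_1\cdots dz_n)\;\bar\Pi_n(h)\,dh\tag{15}$$
is symmetric in $(g,h)$. So, for bounded continuous $F$,
$$\int_{B_c}E_g\Big[F(\bar\Pi_n(\cdot+g))\int_{B_c}\bar\Pi_n\Big]dg=\int_{B_c}E_g\Big[\int_{B_c}F(\bar\Pi_n(\cdot+h))\bar\Pi_n(h)\,dh\Big]dg .$$
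By Lemma 2 and bounded convergence,
$$\int_{B_c}E\Big[F(\Pi)\int_{B_c-g}\Pi\Big]dg=\int_{B_c}E\Big[\int_{B_c-g}F(\Pi(\cdot+h))\Pi(h)\,dh\Big]dg .$$
Divide by $\operatorname{vol}(B_c)$ and let $c\to\infty$. This proves the identity for bounded continuous $F$. It is an equality of two laws on $L^1$, so it extends to all measurable $F\ge0$. □

**PROOF of Theorem 5:**

*(a)* The error $\tau_n=\varphi_n^{-1}(\tilde\alpha_n-\alpha_n)$ minimizes $t\mapsto\int l(t-h)\Pi_n(h)\,dh$. Comparing with $t=0$ and using Assumption 5 gives
$$|\tau_n|^{\beta_0}\le C\Big(1+\int|h|^{\beta_1}\Pi_n(h)\,dh\Big).$$
By Lemma 2 and Jensen's inequality, every moment of $\tau_n$ is bounded for large $n$.

The pairs $(\Pi_n,\tau_n)$ are therefore tight. The set of pairs whose second component minimizes posterior expected loss is closed, in the weighted norm with $b=\beta_1$. Uniqueness gives $\tau_n\rightsquigarrow\tau$, and the moment bounds give $El(\tau_n)\to El(\tau)<\infty$.

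The minimizer for $\Pi(\cdot+h)$ is $\tau-h$. So Lemma 3 yields
$$El(\tau)=E\int l(\tau-h)\Pi(h)\,dh=\mathcal R(\alpha).$$

*(b) and (c)* Let $G_n\subset B_c$ be Borel sets with $\operatorname{vol}(B_c\setminus G_n)\to0$. Put $t_n=\varphi_n^{-1}(T_n-\alpha)$ and take $0<r<c$. The symmetry of (15) gives
$$\begin{aligned}\int_{G_n}E_h\,l(t_n-h)\,dh&\ge\int_{B_c}E_g\Big[\int_{G_n}l(t_n-h)\bar\Pi_n(h)\,dh\Big]dg\\&\ge\int_{B_{c-r}}E_g\Big[\inf_t\int_{B_r\cap(G_n-g)}l(t-h)\bar\Pi_n(h+g)\,dh\Big]dg .\end{aligned}$$

For each $g$, Lemma 2 shows that $\bar\Pi_n(\cdot+g)\mathbf 1_{B_r\cap(G_n-g)}$ converges in law in $L^1$ to $\Pi\mathbf 1_{B_r}$, which is almost surely nonzero. Since $l$ is continuous and tends to infinity, the infimum is a continuous functional at nonzero, nonnegative elements of $L^1(B_r)$. Fatou's lemma gives
$$\liminf_n\sup_{h\in G_n}r_n(T_n,\alpha+\varphi_nh)\ge\Big(1-\frac rc\Big)^NE\inf_t\int_{B_r}l(t-h)\Pi(h)\,dh .$$
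As $r\to\infty$, the expectation increases to $\mathcal R(\alpha)$. This follows from monotone convergence, because the functions being minimized are continuous, coercive, and increasing in $r$. Taking $G_n=B_c$, and letting $c\to\infty$ and then $r\to\infty$, proves (b).

For (c), fix a rational $q$ and an integer $n_0$. Let $E$ be the Borel set on which $r_n(T_n,\cdot)\le q$ for all $n\ge n_0$. At a point of $E$ satisfying (11) and the hypotheses, take $G_n=\{h\in B_c:\alpha+\varphi_nh\in E\}$. The bound above gives $\mathcal R(\alpha)\le q$. A countable union over $q$ and $n_0$ proves (c).

*(d)* By Lemma 2, the posterior distribution function of coordinate $j$ at the true value converges in law to $\int_{\{h_j\le0\}}\Pi$. By Lemma 3, this has the same law as $\int_{\{h_j\le\xi_j\}}\Pi$, where $\xi$ is drawn from $\Pi$. Given $\Pi$, the latter variable is uniform on $[0,1]$. □
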